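# What is a prophet's track record worth in a prediction market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu et al. (2026) showed that a forecaster who beats a sufficiently liquid prediction market under a given proper scoring rule profits from an associated "proper" bet. We determine what accuracy is worth without fixing the rule or assuming sufficient liquidity. A trader knows the track records of the forecaster and the market, two finite tables with positive entries, but not how the two are correlated. She trades once per event. For any finite outcome set and any convex order books with bounded gains, we find the largest expected profit she can guarantee and all strategies that attain it. Each pays at least the forecaster's score under a proper rule fitted to the records, less a hedge that does not depend on the forecast.

Our main theorem is a dichotomy for smooth, spread-free markets in which no finite order drives a price to zero. If the market is an automated market maker whose costs are quasiconvex in the price, some proper bet is optimal for each pair of calibrated records. In every other such market, there are calibrated records for which every optimal strategy sometimes bets *against* the forecast. Reinvesting a bankroll at frictionless prices falls in the first case. For calibrated records, the best guaranteed growth rate equals both the forecaster's unique information and her largest score gap under a mixable rule.

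## 1 Introduction

Forecasters are ranked by accuracy, while traders are paid in profit. In an automated market maker (AMM) the two coincide. A trader who moves the price to her forecast receives her score minus the market's, under the rule that defines the market (Hanson, 2003; Abernethy et al., 2013). An exchange that runs a limit order book comes with no such rule.

Gu et al. (2026) carried part of this link over to general markets. They attach a *proper bet* to each proper scoring rule, and show that its profit is the score gap, plus a Bregman divergence, minus a liquidity loss. An edge under the rule therefore pays whenever the divergence covers the loss. Their uniqueness result fixes the rule in advance and compares strategies as the forecast approaches the price.

They leave open the choice of rule, the design of the market and the treatment of risk. Their condition is also far from necessary. A forecaster can lose under the usual rules and still be sure of a positive expected profit (Example 1). Such a guarantee can even exist when no proper bet, under any rule, guarantees anything (Example 2).

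To isolate the value of accuracy, we tell the trader everything about accuracy and nothing else. She knows the joint distribution of forecast and outcome, and the joint distribution of order book and outcome. These two *track records* determine every average score and every calibration curve. She does not know how forecasts line up with books, so the forecaster's best calls may fall exactly where trading is most expensive.

**The first contribution of this paper** is an exact solution of this problem.

**Theorem (Informal version of Theorem 1).** *For finite records with positive entries and convex books with bounded gains, the best guaranteed expected profit is the maximum, over proper scoring rules, of the forecaster's recalibrated score minus an explicit hurdle set by the books. A strategy is optimal exactly when it always pays at least her score under a maximizing rule, less a cheapest hedge.*

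Proper betting is the case in which the hedge is the market's own score. Our main result determines when this case suffices.

**Theorem (Informal version of Theorem 2).** *In a smooth, spread-free market where no finite order drives a price to zero, exactly one of the following holds.*

1. *The market is an AMM in which the cost of each position is quasiconvex in the price. For each pair of calibrated records some proper bet is optimal, and the value is a plain score gap.*
2. *There are calibrated records for which every optimal strategy sometimes bets against the forecast.*

Thus, although proper bets can be placed in any market, their optimality in this class is special to AMMs. With three outcomes, adding any amount of uniform depth to the logarithmic market maker already destroys it.

We then derive a necessary and sufficient condition for guaranteed profit, in which the depth of the books plays no role (Corollary 1). We also find the value of knowing only one average score gap (Corollary 2), and the best guaranteed growth rate of a bankroll at frictionless prices (Corollary 3).

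### 1.1 Additional related work

**Comparing and combining forecasts.** One calibrated forecast beats another under every proper rule exactly when it is more informative in the sense of Blackwell (1953); see DeGroot and Fienberg (1983) and Schervish (1989).

The closest model to ours is that of de Oliveira et al. (2026), who study a fixed decision problem with information sources of unknown correlation. They solve the two-state case explicitly and characterize the general value by concavification. Theorem 1 uses two tools that they also use, minimax and transport duality, in a setting where one signal determines the feasible actions. Our binary formula (7) is their two-state solution adapted to an AMM. To our knowledge, Theorem 2 has no counterpart in this literature.

**Betting and information.** Kelly (1956) expressed growth rates through mutual information when the joint distribution is known. Sun and Boyd (2018) treat uncertain distributions by convex programming. Bertschinger et al. (2014) defined *unique information* by minimizing conditional mutual information over couplings, and Sheelo et al. (2026) evaluate it for Gaussians. Corollary 3 expresses it as a score gap under one rule, for any finite number of outcomes. The link between mixable losses and supermartingales appears in Chernov et al. (2010).

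**Convex geometry and information costs.** Our hurdle is a concave envelope, as in Kamenica and Gentzkow (2011). Bołbotowski and Bouchitté (2024) prove an analogue of our formula (6) for the quadratic potential on all of $\mathbb R^d$. Two steps in Theorem 2 adapt known ideas. The sufficiency argument is of the kind used for *generating sets*, convex sets that have every intersection of their translates as a Minkowski summand (Balashov and Polovinkin, 2000; Karasev, 2001; Ivanov, 2007). The differentiation that ends Appendix A.3 parallels the derivation of uniform posterior separability by Bloedel and Zhong (2021).

## 2 Preliminaries

**Notation.** An event has an outcome $y\in[K]=\{1,\dots,K\}$. We write $\Delta$ for the probability simplex, $\Delta^\circ$ for its relative interior, $e_k$ for its vertices and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. For binary events we take $y\in\{0,1\}$ and identify a distribution with its probability of YES.

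**Prediction markets.** The trader trades once and holds her position until the event resolves. Buying a position $s\in\mathbb R^K$ at total cost $c$ gives the payoff vector $z=s-c\mathbf 1$.

A *book* $b$ is described by the set $A_b\subset\mathbb R^K$ of available payoff vectors. We assume that $A_b$ is closed, convex, bounded above in each coordinate, and contains $0$. Money may be discarded, so $z'\le z\in A_b$ implies $z'\in A_b$. This covers finite limit order books with divisible contracts, spreads and per-contract fees, as well as bounded-loss AMMs. Payoffs may also be measured in a concave utility, as in Section 3.3.3.

A trader who knew the outcome distribution $r\in\Delta$ could earn

$$h_b(r):=\sup_{z\in A_b}z\cdot r .$$

This function is finite, nonnegative, convex and lower semicontinuous on a polytope, hence continuous (Rockafellar, 1970, Theorem 10.2). By separation,

$$A_b=\{z:\ z\cdot r\le h_b(r)\text{ for all }r\in\Delta\}.\tag{1}$$

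**Track records.** Forecasts range over a finite set $\mathcal P$ and books over a finite set $\mathcal B$. A pair of *records* consists of distributions $\mu$ on $\mathcal P\times[K]$ and $\nu$ on $\mathcal B\times[K]$, with positive entries and the same law of $y$. The *recalibrated* forecast and price are

$$\bar p:=\mu(\cdot\mid p),\qquad \bar q_b:=\nu(\cdot\mid b).$$

Both lie in $\Delta^\circ$. A *coupling* is a law $\pi$ of $(p,b,y)$ with marginals $\mu$ and $\nu$. We write $r_\pi$ for the conditional law of $y$ given $(p,b)$.

**Definition 1 (Value of the records).** A *strategy* chooses $z(p,b)\in A_b$ for every $p$ and $b$. Its *guarantee*, and the *value* of the records, are

$$g(z):=\min_\pi\mathbb E_\pi\,z_y(p,b),\qquad V:=\sup_z g(z).$$

A strategy is *optimal* if $g(z)=V$.

**Scoring rules.** A *potential* is a continuous convex function $G$ on $\Delta$. A *score vector* of $G$ at $p$ is a vector $S(p)\in\mathbb R^K$ with $S(p)\cdot r\le G(r)$ for all $r$ and equality at $r=p$. One exists at every $p\in\Delta^\circ$, and it is unique if $G$ is differentiable there. Its entries $S(p,y)$ form a proper scoring rule, not necessarily strictly proper (McCarthy, 1956). The Bregman divergence is $D_G(r,q)=G(r)-S(q)\cdot r$.

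The *proper bet* of Gu et al. at forecast $p$ and price $q$ is the position $S(p)-S(q)$. Up to cash, this is $\nabla G(p)-\nabla G(q)$.

## 3 A theory of hedged proper betting

Two binary examples show that we must choose the rule, and that choosing the rule is not enough.

**Example 1 (The usual rules can miss a guaranteed profit).** A calibrated, spread-free market quotes $0.3$ or $0.7$ with equal probability. A calibrated forecaster says $0.5$ with probability $0.9$, and otherwise says $0.05$ or $0.95$ with equal probability. She loses under the Brier loss ($0.230$ against $0.210$) and the log loss ($0.644$ against $0.611$). Yet buying YES whenever she says $0.95$ pays at most $0.7$ for a contract that wins 95% of the time.

**Example 2 (Profit can require betting against the forecast).** A calibrated forecaster says $0.6$ or $0.4$ with equal probability. There are three books, with eight contracts available at each quote. Each midprice is calibrated.

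| Book | Frequency | Bid | Ask | $\Pr(\text{YES})$ | Position if $p=0.6$ | Position if $p=0.4$ | $\beta_b(y)$ |
|---|---|---|---|---|---|---|---|
| $b^0$ | $5/8$ | 0.5 | 0.5 | 0.50 | $+5$ | $-5$ | $0$ |
| $b^+$ | $3/16$ | 0.4 | 0.9 | 0.65 | $+2$ | $-8$ | $3y-0.7$ |
| $b^-$ | $3/16$ | 0.1 | 0.6 | 0.35 | $+8$ | $-2$ | $2.3-3y$ |

The listed YES positions earn $\pm5(y-\frac12)-\beta_b(y)$, with the plus sign when $p=0.6$. Under every coupling, their expected profit is $\frac12-\frac38\cdot\frac54=\frac1{32}$.

Now consider the following coupling.

- On $b^0$, the forecast is a fair coin independent of $y$.
- On $b^+$, with probability $5/12$ the forecast is $0.6$ and YES is certain. Otherwise the forecast is $0.4$ and YES has probability $0.4$.
- On $b^-$, use the mirror image of $b^+$.

The forecaster favors the right side with probability $\frac58\cdot\frac12+\frac38\cdot\frac{23}{30}=0.6$, so by symmetry her record is respected. The only profitable trades are buying YES on $b^+$ when the forecast $0.6$ is *below* the midprice $0.65$, and the mirror trade. No proper bet makes these trades. Neither does the spread-aware variant of Gu et al., nor the Kelly rule. None of them guarantees a profit.

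The successful strategy pays a score minus a term that ignores the forecast. We now define such strategies in general.

**Definition 2 (Hedged proper bet).** A *hedge* for a potential $G$ at a book $b$ is a vector $\beta\in\mathbb R^K$ with $\beta\cdot r\ge G(r)-h_b(r)$ for all $r\in\Delta$. The *hurdle* is the expected cost of a cheapest hedge:

$$R_G(b):=\min_{\beta\text{ a hedge}}\beta\cdot\bar q_b=\max\big\{\mathbb E[G(r)-h_b(r)]:\ r\text{ random in }\Delta,\ \mathbb Er=\bar q_b\big\}.\tag{2}$$

A *hedged proper bet* for $G$ is $z(p,b)=\alpha_p-\beta_b$, where $\alpha_p$ is a score vector of $G$ at $\bar p$ and $\beta_b$ is a cheapest hedge at $b$.

Both sides of (2) are the concave envelope of the continuous function $G-h_b$ at the interior point $\bar q_b$. A supporting hyperplane attains the minimum, and a finitely supported $r$ attains the maximum.

### 3.1 Hedged proper betting and the exact value of accuracy

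**Theorem 1 (Value and optimal strategies).** *For any books and records as in Section 2,*

$$V=\min_\pi\mathbb E_\pi\,h_b(r_\pi)=\max_G\Big\{\underbrace{\mathbb E\,G(\bar p)}_{\text{forecaster's score}}-\underbrace{\mathbb E\,R_G(b)}_{\text{hurdle}}\Big\}.\tag{3}$$

*Some maximizing potential is a maximum of at most $|\mathcal P|$ linear functions. A strategy is optimal if and only if there is a hedged proper bet for a maximizing potential that it matches or exceeds at every forecast, book and outcome.*

*Proof.* The main step replaces an arbitrary strategy by one whose expected payoff does not depend on the coupling.

**Lemma 1 (Separation lemma).** *For every strategy $z$ there are $\alpha_p,\beta_b\in\mathbb R^K$ such that $\alpha_p-\beta_b\le z(p,b)$ for all $p,b$, and*

$$g(z)=\mathbb E[\alpha_p\cdot\bar p]-\mathbb E[\beta_b\cdot\bar q_b].\tag{4}$$

*Proof of Lemma 1.* A coupling consists of one transport plan from $\mu(\cdot,k)$ to $\nu(\cdot,k)$ for each outcome $k$, and these plans can be chosen separately. By linear programming duality, the least value of $\sum_{p,b}\pi(p,b,k)z_k(p,b)$ is

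$$\max\Big\{\sum_p\mu(p,k)\alpha_{p,k}-\sum_b\nu(b,k)\beta_{b,k}:\ \alpha_{p,k}-\beta_{b,k}\le z_k(p,b)\text{ for all }p,b\Big\}.$$

Summing over $k$ proves the lemma. ∎

A hedged proper bet is feasible by (1), since $(\alpha_p-\beta_b)\cdot r\le G(r)-\beta_b\cdot r\le h_b(r)$. Its expected payoff is $\mathbb EG(\bar p)-\mathbb ER_G(b)$ under every coupling. This quantity is therefore at most $V$.

Conversely, apply Lemma 1 to any strategy $z$ and put $G(r)=\max_p\alpha_p\cdot r$. Since $\alpha_p-\beta_b\in A_b$ for all $p$, each $\beta_b$ is a hedge for $G$. By (4),

$$g(z)\le\mathbb EG(\bar p)-\mathbb ER_G(b).$$

Equality holds exactly when every $\alpha_p$ is a score vector at $\bar p$ and every $\beta_b$ is cheapest.

An optimal strategy exists. Indeed, the coupling that makes $p$ and $b$ independent given $y$ has positive entries, and payoffs are bounded above. So the strategies with $g(z)\ge0$ form a nonempty compact set, on which $g$ is continuous. The preceding two paragraphs now give the formula with the maximum and the description of all optimal strategies.

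Finally, the expected payoff is bilinear in $(z,\pi)$, the strategies form a convex set, and the couplings form a compact convex set. The minimax theorem (Sion, 1958) gives $V=\min_\pi\sup_z\mathbb E_\pi z_y=\min_\pi\mathbb E_\pi h_b(r_\pi)$. ∎

**Remark 1 (Choosing the rule).** The best rule is found by maximizing (4) subject to $\alpha_p-\beta_b\in A_b$. This is a convex program, and a linear one for limit order books.

**Remark 2 (Relation to proper betting).** The liquidity condition of Gu et al. says that the proper bet pays at least the score gap, that is, $S(p)-S(q)\in A_b$. If it holds for all $p$, then $S(q)$ is a hedge. If also $q=\bar q_b$ and $h_b(q)=0$, this hedge is cheapest, and the hurdle is the market's score $G(q)$.

### 3.2 Proper betting is always optimal only in certain AMMs

We now consider markets with one book $A_q$ for each quote $q\in\Delta^\circ$, and write $h(r,q)$ for its value function. By (1), the cost of a position $s$ is

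$$C_q(s):=\min\{c:\ s-c\mathbf 1\in A_q\}=\max_{r\in\Delta}\{s\cdot r-h(r,q)\}.\tag{5}$$

A maximizing $r$ is the price after the trade.

**Definition 3 (Regular market).** A market is *regular* if:

- **(R1)** $h$ is continuous on $\Delta\times\Delta^\circ$ and $C^2$ on $\Delta^\circ\times\Delta^\circ$, its Hessian in $r$ is positive definite along the simplex, and $h(q,q)=0$;
- **(R2)** every maximizer in (5) lies in $\Delta^\circ$.

The market is an *AMM* if $h=D_H$ for some potential $H$.

Condition (R1) describes smooth depth and no spread. Condition (R2) says that no finite order drives a price to zero. The depth may depend on the quote. For example, $h(r,q)=\ell(q)\,\mathrm{KL}(r\|q)$ is regular for every smooth positive $\ell$.

Records are *calibrated* if forecasts and quotes lie in $\Delta^\circ$ and equal their recalibrations. A strategy *follows the forecast* if $z(p,q)\cdot(p-q)\ge0$ for all $p$ and $q$. For a binary event, it never buys YES when $p<q$ and never sells YES when $p>q$. Every proper bet follows the forecast, because properness gives $(S(p)-S(q))\cdot(p-q)\ge0$.

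**Theorem 2 (Dichotomy).** *For a regular market, the following are equivalent.*

- **(a)** *For every pair of calibrated records, some proper bet is optimal.*
- **(b)** *For every pair of calibrated records, some optimal strategy follows the forecast.*
- **(c)** *The market is an AMM, and $q\mapsto C_q(s)$ is quasiconvex for every position $s$.*

*When these hold and $h=D_H$, all calibrated records satisfy*

$$V=\max\big\{\mathbb EG(p)-\mathbb EG(q):\ G\text{ and }H-G\text{ are potentials}\big\},\tag{6}$$

*and the proper bet of any maximizer is optimal. For $K=2$, all of this holds without (R2), and with (c) replaced by "the market is an AMM".*

*Proof sketch of Theorem 2.* The full proof is in Appendix A. To derive (c) from (b), we build records whose optimal rule is forced, and then add a rare quote very close to one of the forecasts. A strategy that follows the forecast cannot hedge that quote correctly unless some cheapest hedge dominates the forecast's score vector. Applied to three forecasts, this condition shows that the depth at a given price does not depend on the quote. Applied to two forecasts and two quotes, it gives quasiconvexity.

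For the converse, we compute a cheapest hedge for the optimal rule at every quote. Quasiconvexity makes these hedges a proper scoring rule in their own right, and the proper bet for this new rule is optimal. ∎

**Example 3 (Both sides of the dichotomy).** The logarithmic market maker has $C_q(s)=\log\sum_kq_ke^{s_k}$. Its sublevel sets in $q$ are cut out by half-spaces, so it satisfies (c) for every $K$.

Now take $K=3$ and add uniform depth, so that $H(q)=\sum_kq_k\log q_k+\frac c2\|q\|^2$ with $c>0$. Put $\psi(x)=x/(1+cx)$. A second-order expansion of (5) gives

$$C_q(\varepsilon e_3)=\varepsilon q_3+\frac{\varepsilon^2}2\Big(\frac1{\psi(q_3)}+\frac1{\psi(q_1)+\psi(q_2)}\Big)^{-1}+o(\varepsilon^2).$$

Since $\psi$ is strictly concave, for small $\varepsilon$ this cost is higher at $(\frac13,\frac13,\frac13)$ than at both $(\frac12,\frac16,\frac13)$ and $(\frac16,\frac12,\frac13)$. So (c) fails for every $c>0$.

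Finally, consider a binary book satisfying (R1) that keeps its shape as the quote moves, so that $h(r,q)=\ell(r-q)$. It is an AMM only if its depth $\ell''$ is constant. For every other shape, some calibrated records require betting against the forecast.

### 3.3 Implications for real markets

#### 3.3.1 An exact criterion for profit

Let $N_b:=\{r:h_b(r)=0\}$ be the set of beliefs at which no trade is profitable. For a binary order book, $N_b$ is the interval from the best bid to the best ask, fees included. If $\bar q_b\notin N_b$ for some $b$, the trader profits without any forecast. The following corollary covers all other cases.

**Corollary 1 (When prophets profit).** *Suppose that $\bar q_b\in N_b$ for all $b$. Let $T_G(b)$ be the maximum of $\mathbb EG(r)$ over random $r\in N_b$ with mean $\bar q_b$. Then $V>0$ if and only if $\mathbb EG(\bar p)>\mathbb ET_G(b)$ for some potential $G$.*

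*For binary events, let $\tau$ equal the bid or the ask of the current book, with probabilities chosen so that $\mathbb E[\tau\mid b]=\bar q_b$. Then*

$$V>0\iff\mathbb E(\bar p-t)^+>\mathbb E(\tau-t)^+\ \text{ for some }t\in(0,1).$$

*Proof.* By (2), $R_G\ge T_G$, which gives necessity.

For sufficiency, let $r_\lambda$ attain the maximum in (2) for $\lambda G$. Comparing it with the constant $\bar q_b$ gives $\mathbb Eh_b(r_\lambda)\le\lambda(\max G-\min G)$. So every weak limit of $r_\lambda$ as $\lambda\downarrow0$ is supported on $N_b$. Since $R_{\lambda G}(b)/\lambda\le\mathbb EG(r_\lambda)$, we get $R_{\lambda G}(b)/\lambda\to T_G(b)$. Apply (3) to $\lambda G$ with $\lambda$ small.

In the binary case, $T_G(b)=\mathbb E[G(\tau)\mid b]$ and $\mathbb E\tau=\mathbb E\bar p$. Every potential is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-t)^+$, which gives the stated criterion. ∎

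Depth therefore affects the size of the guarantee, but not whether it is positive.

#### 3.3.2 Extension to a single known score gap

A trader may know only one average score gap, as in Gu et al. The next result assumes no calibration.

**Corollary 2 (The value of one score).** *Let $S$ be a proper scoring rule that is continuous on $\Delta$, with potential $G$. Fix a distribution over finitely many books, each with $N_b\ne\emptyset$ and a reference quote $q_b$. Suppose that the trader knows only this distribution and that $\mathbb E[S(p,y)-S(q_b,y)]\ge\delta$, where $\delta$ is attainable. The supremum of her guarantees is*

$$\sup_{\lambda\ge0}\{\lambda\delta-\mathbb E\kappa_b(\lambda)\},\qquad\kappa_b(\lambda):=\max_{r\in\Delta}\{\lambda D_G(r,q_b)-h_b(r)\}.$$

*It is positive if and only if $\delta>\mathbb E\max_{r\in N_b}D_G(r,q_b)$.*

*Proof.* The vector $\lambda S(q_b)+\kappa_b(\lambda)\mathbf 1$ is a hedge for $\lambda G$. Subtracting it from $\lambda S(p)$ gives a feasible strategy that guarantees $\lambda\delta-\mathbb E\kappa_b(\lambda)$.

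For the upper bound, draw a finitely supported $r$ given $b$, set $p=r$, and draw $y\sim r$. The score gap is $\mathbb ED_G(r,q_b)$, and no strategy earns more than $\mathbb Eh_b(r)$. These pairs of expectations form a compact convex set. By minimax, the least value of the second, subject to the first being at least $\delta$, is the stated supremum.

Finally, $\kappa_b(\lambda)/\lambda$ decreases to $\max_{r\in N_b}D_G(r,q_b)$ as $\lambda\downarrow0$, by compactness. ∎

For the binary Brier score $-(y-p)^2$ measured against midprices, an edge alone guarantees a profit exactly when it exceeds the mean squared half-spread. The proof also shows that a single score gap calls for no hedge beyond a scaled market score and cash. The further hedges in Theorem 1 draw on the rest of the records.

#### 3.3.3 Extension to a reinvested bankroll

Suppose that the trader stakes a fraction $f_k$ of her wealth on each outcome $k$, at frictionless prices $q\in\Delta^\circ$. Her log wealth changes by $z_y=\log(f_y/q_y)$. Thus

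$$A_q=\Big\{z:\sum_kq_ke^{z_k}\le1\Big\},\qquad h(r,q)=\mathrm{KL}(r\|q).$$

This is the logarithmic market maker, with $H(r)=\sum_kr_k\log r_k$. Call a potential $G$ *mixable* if $H-G$ is convex. For smooth rules, this is the curvature condition that characterizes 1-mixability (van Erven et al., 2012).

**Corollary 3 (Robust Kelly growth).** *For any records, the best guaranteed expected log growth per event is $\mathbb E\,\mathrm{KL}(\bar q\|q)+\mathrm{UI}$, where the unique information satisfies*

$$\mathrm{UI}:=\min_\pi I_\pi(y;p\mid q)=\max_{G\text{ mixable}}\{\mathbb EG(\bar p)-\mathbb EG(\bar q)\}.$$

*If $S$ is the scoring rule of a maximizer, the stakes $f_k\propto\bar q_k\exp\big(S(\bar p,k)-S(\bar q,k)\big)$ are optimal.*

*Proof.* The chain rule gives $\mathbb E\,\mathrm{KL}(r_\pi\|q)=I_\pi(y;p\mid q)+\mathbb E\,\mathrm{KL}(\bar q\|q)$. The first claim follows from (3).

Next, $A_q=A_{\bar q}+\log(\bar q/q)$, so replacing $q$ by $\bar q$ raises each hurdle by $\mathrm{KL}(\bar q\|q)$. By the maximum in (3), $\mathrm{UI}$ is the value of the recalibrated records. Theorem 2 and Example 3 then give the formula.

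For mixable $G$ we have $S(\bar p)-S(\bar q)\in A_{\bar q}$ by (10) in Appendix A.5. So the constant that normalizes the stakes is at most $1$, and

$$\log(f_y/q_y)\ge\log(\bar q_y/q_y)+S(\bar p,y)-S(\bar q,y).$$

Taking expectations proves optimality. ∎

For calibrated binary records, put $M(t)=\mathbb E(p-t)^+-\mathbb E(q-t)^+$. Appendix A.6 shows that every binary AMM satisfying (R1) has

$$V=\int_0^1M(t)^+H''(t)\,dt,\tag{7}$$

attained by $G''=H''\,1\{M>0\}$. The optimal stake $f$ on YES is therefore given by

$$\operatorname{logit}f=\operatorname{logit}q+\int_q^p\frac{1\{M(t)>0\}}{t(1-t)}\,dt .$$

The trader moves from the price toward the forecast only across the probability levels at which the forecaster's record beats the market's.

#### 3.3.4 Extension to sequences of events

On any sequence of events, an optimal hedged proper bet earns $\sum_i(\alpha_{p_i,y_i}-\beta_{b_i,y_i})$. This is a linear function of the two empirical tables. It equals $nV$ when the tables of $n$ events are $\mu$ and $\nu$, whatever the order of the events or the dependence among them.

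Adaptivity cannot improve the guaranteed rate. If events are drawn independently from a minimizing coupling in (3), every strategy earns at most $V$ per event in conditional expectation, even when it sees the whole past.

## 4 Conclusion

For finite records and convex books with bounded gains, we have determined the profit that accuracy alone can guarantee. Proper scoring rules arise from the optimization without being assumed: every optimal strategy covers a proper score less a hedge. Among regular markets with calibrated records, plain proper betting always suffices exactly in AMMs with quasiconvex costs. Every other regular market sometimes requires a bet against the forecast.

Three questions remain. We have not classified AMMs with $K\ge3$ that violate (R2), such as the quadratic one. We take the records as known, and do not give estimation rates. Finally, we allow one trade per event. Repeated trading in the same event would call for records of entire forecast and price paths.

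## A Omitted proofs

This appendix proves Theorem 2. We have already seen that (a) implies (b). We assume (R1) throughout and say where (R2) is used. A cheapest hedge at a quote $m$ always means one that minimizes $\beta\cdot m$.

### A.1 Best responses and cheapest hedges

For $r,q\in\Delta^\circ$, let $\zeta(r,q)$ be the score vector of $h(\cdot,q)$ at $r$. It is the unique $z\in A_q$ with $z\cdot r=h(r,q)$. The map $\zeta$ is $C^1$, and $\zeta(q,q)=0$.

By (R1), $h(r',q)-\zeta(r,q)\cdot r'\ge c\|r'-r\|^2$ for some $c>0$ and all $r'$ near $r$. Convexity extends this to all $r'\in\Delta$ with a smaller $c$. So (5) gives a constant $L=L(r,q)$ with

$$C_q(\zeta(r,q)+x)\le x\cdot r+L\|x\|^2\qquad\text{for all }x\in\mathbb R^K.\tag{8}$$

If $G(r)=\max_ia_i\cdot r$ is a finite maximum, then $\beta$ is a hedge at $m$ exactly when $a_i-\beta\in A_m$ for all $i$.

**Lemma 2 (Contact points).** *Let $\beta$ be a cheapest hedge for such a $G$ at $m$. There are probabilities $\theta_i$ and points $\rho_i\in\Delta$ with $\sum_i\theta_i\rho_i=m$ and*

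$$(a_i-\beta)\cdot\rho_i=h(\rho_i,m)\quad\text{whenever }\theta_i>0.$$

*Under (R2), these $\rho_i$ lie in $\Delta^\circ$ and satisfy $a_i-\beta=\zeta(\rho_i,m)$.*

*Proof.* Take a maximizer $r$ in (2), and group its values by an index attaining $G(r)$. Let $\theta_i$ and $\rho_i$ be the probability and mean of group $i$. By convexity of $h(\cdot,m)$ and the hedge property,

$$\beta\cdot m\le\sum_i\theta_i\big(a_i\cdot\rho_i-h(\rho_i,m)\big)\le\sum_i\theta_i\,\beta\cdot\rho_i=\beta\cdot m .$$

So the second inequality is tight in every term with $\theta_i>0$. Such a $\rho_i$ is a maximizer in (5) for $s=a_i-\beta$ at the quote $m$, which gives the last claim. ∎

### A.2 Adding a rare quote

A *configuration* consists of finitely many weights $w_{ij}>0$ summing to one, points $r_{ij}\in\Delta^\circ$, and vectors $a_i,\beta_j\in\mathbb R^K$. Let $p_i$ be the weighted mean of $r_{ij}$ over $j$, and $q_j$ the weighted mean over $i$. We require that the $p_i$ be distinct, that the $q_j$ be distinct, and that

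$$a_i-\beta_j=\zeta(r_{ij},q_j)\qquad\text{for all }i,j.$$

The index $i$ starts at $0$.

**Lemma 3 (Rare quote lemma).** *Assume (b). For every configuration, $G(r)=\max_ia_i\cdot r$ has a cheapest hedge $\beta$ at the quote $p_0$ with $\beta\ge a_0$.*

*Proof.* Let $B(m)$ be the set of cheapest hedges for $G$ at $m$, and put

$$Z(m)=\{z\in A_m:\ z\ge a_0-\beta\text{ for some }\beta\in B(m)\}.$$

This set is nonempty and convex.

*Step 1: if $m_n\to m\in\Delta^\circ$ and $z_n\in Z(m_n)$, then a subsequence of $z_n$ converges to a point of $Z(m)$.*

Choose $\beta^n\in B(m_n)$ with $z_n\ge a_0-\beta^n$, and fix $\beta^*\in B(m)$. Let $\eta_n=\max_r|h(r,m_n)-h(r,m)|$, which tends to $0$. Since $\beta^*+\eta_n\mathbf 1$ is a hedge at $m_n$,

$$\beta^n\cdot m_n\le\beta^*\cdot m_n+\eta_n .$$

Also $\beta^n_k\ge G(e_k)-h(e_k,m_n)$. As $m$ is interior, $\beta^n$ is bounded, and its limit points lie in $B(m)$. The vectors $z_n$ are bounded below by $a_0-\beta^n$, and $z_{n,k}\le h(e_k,m_n)$. Passing to a subsequence and using (1) proves the claim. In particular, $Z(m)$ is compact.

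*Step 2: if $m\in\Delta^\circ$ differs from every $q_j$, then some $z\in Z(m)$ has $z\cdot(p_0-m)\ge0$.*

Take $\beta^*\in B(m)$, and take $\theta_i,\rho_i$ from Lemma 2. Define a joint law $\pi^\varepsilon$ as follows.

- With probability $(1-\varepsilon)w_{ij}$, the forecast has label $i$, the quote is $q_j$, and $y\sim r_{ij}$.
- With probability $\varepsilon\theta_i$, the forecast has label $i$, the quote is $m$, and $y\sim\rho_i$.

Let the forecast with label $i$ be the conditional law $p_i^\varepsilon$ of $y$ given that label. It is interior and tends to $p_i$. For small $\varepsilon>0$ these forecasts are distinct, and the marginals of $\pi^\varepsilon$ are calibrated records with positive entries.

Consider the strategy that plays $a_i-\beta_j$ at $q_j$ and $a_i-\beta^*$ at $m$. Its expected payoff is the same under every coupling. It is a best response at every forecast–quote pair charged by $\pi^\varepsilon$. Hence $V\ge\mathbb E_{\pi^\varepsilon}h(r_{\pi^\varepsilon},q)$.

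By (b), some optimal strategy $z$ follows the forecast. By Lemma 1, it dominates a strategy $\alpha_i-\beta'_q$ whose expected payoff is $V$ under every coupling. Under $\pi^\varepsilon$, this strategy earns at most $h(r_{\pi^\varepsilon},q)$ at each pair. It must therefore earn exactly that amount at each pair of positive probability. Uniqueness of best responses at the interior points $r_{ij}$ gives

$$\alpha_i-\beta'_{q_j}=\zeta(r_{ij},q_j)=a_i-\beta_j .$$

So $\alpha_i-a_i$ does not depend on $i$. Subtracting this vector from every $\alpha_i$ and every $\beta'_q$, we may assume that $\alpha_i=a_i$.

Then $\beta'_m$ is a hedge for $G$ at $m$. It is cheapest, since a cheaper one would guarantee more than $V$. Thus $z(p_0^\varepsilon,m)\in Z(m)$, and $z(p_0^\varepsilon,m)\cdot(p_0^\varepsilon-m)\ge0$. Let $\varepsilon\downarrow0$ and use the compactness of $Z(m)$.

*Step 3: conclusion.*

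Fix a nonzero $v$ with $v\cdot\mathbf 1=0$. Apply Step 2 with $m=p_0+\eta v$ and let $\eta\downarrow0$. By Step 1, some $z\in Z(p_0)$ has $z\cdot v\le0$.

So the compact convex set $Z(p_0)$ cannot be strictly separated from the line $\mathbb R\mathbf 1$, and it contains some $c\mathbf 1$. By (1), $c\le h(p_0,p_0)=0$. The corresponding hedge satisfies $\beta\ge a_0-c\mathbf 1\ge a_0$. ∎

### A.3 Condition (b) forces an AMM

Fix distinct $m,r\in\Delta^\circ$ and a direction $v$ with $v\cdot\mathbf 1=0$. Rescale $v$ if needed so that $v\ne\pm(r-m)$. For small $\varepsilon>0$, put

$$q=m+\varepsilon v,\qquad r_0=m,\qquad r_1=r,\qquad r_2=m+\frac{\varepsilon\,(v-(r-m))}{1-2\varepsilon}.$$

The points $r_i$ are distinct and interior. With weights $(\varepsilon,\varepsilon,1-2\varepsilon)$, their mean is $q$. Taking $a_i=\zeta(r_i,q)$ and the zero vector for $\beta_j$ gives a configuration with one quote and $p_0=m$.

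Let $d_i=a_i-a_0$. Since $\zeta$ is $C^1$ and $\zeta(m,m)=0$,

$$d_0=0,\qquad d_1=\zeta(r,m)+O(\varepsilon),\qquad d_2=O(\varepsilon).$$

Also $d_2\cdot m\le0$, because $a_0$ is the best response to the belief $m$ in $A_q$. A vector $a_0+\gamma$ is a hedge at $m$ exactly when $C_m(d_i-\gamma)\le0$ for all $i$.

Choose $u$ with $u\cdot m=0$ and $u\cdot r=1$. Choose a constant $c_1$ with $(d_1-\zeta(r,m))\cdot r\le c_1\varepsilon$ for all small $\varepsilon$. Apply (8) at $\zeta(m,m)$ for $i=0,2$, and at $\zeta(r,m)$ for $i=1$. In each case the linear term is nonpositive, so there is a constant $c_2$ with

$$C_m(d_i-c_1\varepsilon u)\le c_2\varepsilon^2\qquad(i=0,1,2).$$

Hence $\gamma=c_1\varepsilon u+c_2\varepsilon^2\mathbf 1$ gives a hedge, and every cheapest hedge has $\gamma\cdot m\le c_2\varepsilon^2$.

By Lemma 3, some cheapest hedge has $\gamma\ge0$. As $m$ is interior, this forces $\gamma=O(\varepsilon^2)$. Since $d_1-\gamma\in A_m$,

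$$d_1\cdot r\le h(r,m)+O(\varepsilon^2).\tag{9}$$

Now $d_1\cdot r=\Phi(q)$, where

$$\Phi(q):=h(r,q)-h(m,q)-\nabla_1h(m,q)\cdot(r-m)$$

and $\nabla_1$ is the gradient in the first argument. The function $\Phi$ is $C^1$, and $\Phi(m)=h(r,m)$. Applying (9) to both $v$ and $-v$ shows that its derivative at $m$ in direction $v$ vanishes. Writing $\partial_v$ for differentiation in the quote, we obtain

$$\partial_vh(r,m)=\partial_vh(m,m)+\partial_v\nabla_1h(m,m)\cdot(r-m).$$

So $\partial_vh(\cdot,m)$ is affine for every $m$ and $v$. Fix $q^*\in\Delta^\circ$ and put $H=h(\cdot,q^*)$. Integrating from $q^*$ to $q$ shows that $h(\cdot,q)-H$ is affine. Since $h(\cdot,q)$ and its gradient vanish at $q$, we conclude that $h=D_H$. This argument did not use (R2).

### A.4 Condition (b) forces quasiconvexity

Assume (R2). Let $X(q)$ be the score vector of $H$ at $q$, and let $C(x)=\max_r\{x\cdot r-H(r)\}$. Then

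$$C_q(s)=C(X(q)+s),\qquad\zeta(r,q)=X(r)-X(q).$$

By (R2), every $x$ with $C(x)=0$ equals $X(r)$ for some $r\in\Delta^\circ$. By strict convexity, $(X(r)-X(r'))\cdot(r-r')>0$ for distinct interior $r,r'$.

Suppose that quasiconvexity fails. Subtract a multiple of $\mathbf 1$ from the offending position, and use continuity along the offending segment. This gives a vector $d$ and distinct $r_{01},r_{02}\in\Delta^\circ$, with midpoint $p_0$, such that

$$C_{r_{01}}(d)=C_{r_{02}}(d)=0<C_{p_0}(d).$$

In particular, $d\neq0$. Define $r_{1j}\in\Delta^\circ$ by $X(r_{1j})=X(r_{0j})+d$. Give the four points equal weight, define $p_i$ and $q_j$ as the corresponding means, and set

$$a_0=0,\qquad a_1=d,\qquad\beta_j=X(q_j)-X(r_{0j}).$$

Then $a_i-\beta_j=\zeta(r_{ij},q_j)$. The forecasts are distinct because $d\cdot(p_1-p_0)>0$. The quotes are distinct because the vector $X(r_{02})-X(r_{01})=X(r_{12})-X(r_{11})$ has positive inner product with $q_2-q_1$. So this is a configuration.

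Lemma 3 gives a cheapest hedge $\beta\ge0$ at $p_0$. It is nonzero, because $d\notin A_{p_0}$. Apply Lemma 2 to it. If $\theta_0>0$, then $\rho_0$ is interior and $h(\rho_0,p_0)=-\beta\cdot\rho_0<0$, which is impossible.

So $\theta_1=1$ and $\rho_1=p_0$, which gives $d-\beta=\zeta(p_0,p_0)=0$. Then $d$ is nonnegative and nonzero, so $C_{r_{01}}(d)\ge d\cdot r_{01}>0$. This contradiction completes the proof that (b) implies (c).

### A.5 Condition (c) implies (a) and formula (6)

First consider any AMM satisfying (R1), and suppose that $G$ and $H-G$ are potentials. Their score vectors at $q$ sum to a score vector of $H$, which must be $X(q)$. Hence $(X(q)-S(q))\cdot r\le H(r)-G(r)$ for all $r$. Adding $S(p)\cdot r\le G(r)$ and using (1) gives

$$S(p)-S(q)\in A_q\qquad\text{for all }p,q\in\Delta^\circ.\tag{10}$$

So the proper bet has nonpositive cost and pays at least the score gap. It guarantees $\mathbb EG(p)-\mathbb EG(q)$, and this quantity is at most $V$.

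Now assume (c) and (R2). We construct such a $G$ whose gap is at least $V$. Let $G_0(r)=\max_ia_i\cdot r$ be a maximizer in Theorem 1. For every $q\in\Delta^\circ$, *define* $S(q)$ to be a cheapest hedge for $G_0$ at $q$.

We claim that this $S$ satisfies (10). Fix $p,q\in\Delta^\circ$ and put

$$d=[X(q)-S(q)]-[X(p)-S(p)].$$

Lemma 2 at the quote $p$ gives $p=\sum_i\theta_i\rho_i$, with $X(\rho_i)=X(p)+a_i-S(p)$ whenever $\theta_i>0$. For these $i$,

$$C_{\rho_i}(d)=C\big(X(q)+a_i-S(q)\big)=C_q(a_i-S(q))\le0,$$

because $S(q)$ is a hedge at $q$. Quasiconvexity gives $C_p(d)\le0$. Since $X(p)+d=X(q)+S(p)-S(q)$, this is exactly (10).

Taking the inner product of (10) with $q$ gives $S(p)\cdot q\le S(q)\cdot q$. So $S$ is proper. The function $G(r)=\sup_pS(p)\cdot r$ is finite on $\Delta$ by (10), and it is convex and lower semicontinuous. It is therefore a potential with score vectors $S$.

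Taking the inner product of (10) with $p$ gives

$$(H-G)(p)\ge(X(q)-S(q))\cdot p,$$

with equality when $q=p$. So $H-G$ is convex on $\Delta^\circ$, and on $\Delta$ by continuity.

Finally, $G(q)=S(q)\cdot q=R_{G_0}(q)\ge G_0(q)$ for all interior $q$. Therefore

$$\mathbb EG(p)-\mathbb EG(q)\ge\mathbb EG_0(p)-\mathbb ER_{G_0}(q)=V.$$

This proves (a) and (6).

### A.6 Binary events without (R2)

By Appendix A.3, it remains to prove (a) and (6) for a binary AMM satisfying (R1). We use the supremum of two binary experiments, as in Bertschinger and Rauh (2014) and de Oliveira et al. (2026).

The function $t\mapsto\max\{\mathbb E(p-t)^+,\mathbb E(q-t)^+\}$ is convex and piecewise linear. It equals $\mathbb Ep-t$ below both supports and $0$ above them. So it equals $\mathbb E(r-t)^+$ for some finitely supported $r\in(0,1)$ with $\mathbb Er=\mathbb Ep=\mathbb Eq$.

Blackwell's theorem says that if finitely supported $r$ and $x$ have equal means and $\mathbb E(r-t)^+\ge\mathbb E(x-t)^+$ for all $t$, then they can be coupled with $\mathbb E[r\mid x]=x$. Apply it to $x=p$ and to $x=q$. Given $r$, draw $p$, $q$ and $y\sim\mathrm{Bernoulli}(r)$ independently. This is a coupling of the records with $r_\pi=\mathbb E[r\mid p,q]$. By (3) and Jensen's inequality,

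$$V\le\mathbb EH(r_\pi)-\mathbb EH(q)\le\mathbb EH(r)-\mathbb EH(q)=\int_0^1M(t)^+H''(t)\,dt .$$

Take $G$ with $G''=H''\,1\{M>0\}$. Then $G$ and $H-G$ are potentials, and the score gap $\int M(t)G''(t)\,dt$ equals the last integral. By (10), the proper bet for $G$ guarantees this amount. This proves (a), (6) and (7), and completes the proof of Theorem 2. ∎
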